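# Facility Location with Samples When Facilities Must Open on Arrival

Claude

*Autonomous unpublished manuscript*

## Abstract

One offline sample from each client's distribution gives a constant competitive ratio for online facility location, and $\ell$ corrupted samples raise the optimal ratio only to $\Theta(\log\ell/\log\log\ell)$. The algorithms behind these results open facilities at locations suggested by the sample, where no client need have appeared. We ask what the sample is worth if a facility can be opened only at a client, at the moment that client arrives. For $n$ clients, uniform opening costs and a known noise bound $\ell$, we prove that the optimal ratio against an offline solution obeying the same rule is

$$\Theta\left(\min\left\{\ell+\log\log n,\ \sqrt{\frac{\log n}{\log\log n}}\right\}+\frac{\log \ell}{\log\log \ell}\right),$$

under both adversarial and distributional noise. An exact sample therefore still improves exponentially on the worst case, but a constant ratio is lost, and over an intermediate range the ratio is linear in the noise. The noise bound cannot be dispensed with: an algorithm that beats the worst-case ratio by a large enough constant factor on exact samples has polynomial ratio on some wrong sample.

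## 1 Introduction

In many clustering applications, a center has to be one of the data points, and it has to be chosen while that point is present. A user, for example, can be recruited as a representative only before leaving a website (Hess & Sabato, 2020). The classical algorithm for online facility location with uniform costs respects this constraint. It either opens a facility at the arriving client or connects the client to an earlier facility (Meyerson, 2001). Its ratio of $\Theta(\log n/\log\log n)$ is optimal even among algorithms that may open facilities anywhere (Fotakis, 2008). In the worst case, then, the constraint costs nothing.

Offline samples overcome the worst-case bound. When clients come from independent, unknown distributions, one sample from each gives a constant ratio (Gupta et al., 2024). Anonymous (2026) made this result robust. With $\ell$ units of adversarial or distributional noise, their algorithm achieves the optimal ratio $\Theta(\log\ell/\log\log\ell)$ without knowing $\ell$. Both algorithms run a simulation on the sample and then open the facilities it produced, so neither respects the constraint above.

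This leaves a basic question: *what is a sample worth if it can guide decisions but cannot supply facilities?* We call this the *open-on-arrival* model. The offline benchmark must obey the same rule, since otherwise even full knowledge of the input cannot beat $\log n/\log\log n$ (Section 4). The new difficulty is that a client who is cheap to serve now may be the last good site for a crowd that arrives much later.

**Our Contributions.** Write $\lambda(x)=\log x/\log\log x$. To our knowledge, the best previous guarantee in this model was the $O(\lambda(n))$ of Meyerson's algorithm, which ignores the sample.

- **Algorithm.** We give a polynomial-time algorithm, SCOUT-ONLINE, with the ratios in the last column below, in every metric space and both noise models (Theorem 3.1).
- **Matching Lower Bounds.** All three ratios are optimal, already on the line (Theorem 4.1). A constant ratio is impossible even if the distributions are known (Theorem 4.3).
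- **Consistency Excludes Robustness.** SCOUT-ONLINE is given an upper bound on the noise, and this is necessary. Without one, an algorithm that is $o(\lambda(n))$-competitive on exact samples has ratio $\Omega(n^{1/4})$ on some wrong sample (Theorem 4.4).

| Noise bound | Open anywhere (Anonymous, 2026) | Open on arrival |
|---|---|---|
| $\ell\le\log\log n$ | $\Theta(\lambda(\ell))$ | $\Theta(\log\log n)$ |
| $\log\log n\le \ell\le\sqrt{\lambda(n)}$ | $\Theta(\lambda(\ell))$ | $\Theta(\ell)$ |
| $\ell\ge\sqrt{\lambda(n)}$ | $\Theta(\lambda(\ell))$ | $\Theta(\sqrt{\lambda(n)}+\lambda(\ell))$ |

The algorithm uses the sample to choose target locations, called anchors, and to predict deadlines by which it needs a facility closer to each anchor. It then tries to catch the closest client that arrives before each deadline. The same sample must serve both purposes, and a union bound over possible anchors would lose a factor $\log n$. We avoid this loss by showing that a damped run of Meyerson's algorithm leaves the unselected samples independent, with nearly their original distributions.

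### 1.1 Related Work

**Facility location with samples.** The closest work is Anonymous (2026), whose two noise models we adopt. Argue et al. (2022) and Hebbar et al. (2026) reveal a random fraction of an adversarial input, and the latter obtain tight bounds under corruption. Their algorithms also open facilities computed from the sample. The random-order algorithms of Meyerson (2001), Kaplan et al. (2023) and Huang & Jiang (2026) do open only on arrival. Their constant ratios do not apply here, because non-identical distributions can encode any arrival order.

**No-substitution clustering.** Choosing centers irrevocably on arrival has been studied for $k$-means and $k$-median (Liberty et al., 2016; Hess & Sabato, 2020; Moshkovitz, 2021). These works trade the number of centers against clustering cost, without an offline sample.

**Prophet inequalities.** Using an order statistic of the sample as an acceptance threshold is an idea from single-sample prophet inequalities (Azar et al., 2014; Rubinstein et al., 2020). For cost minimization, rare bad outcomes are known to rule out constant ratios in general (Esfandiari et al., 2017; Livanos & Mehta, 2022). Our noise-free lower bounds exploit the same effect.

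**Roadmap.** Section 2 defines the model. Section 3 presents and analyzes the algorithm, with two proofs deferred to Appendix A. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Logarithms are base 2. We set $\lambda(x)=2$ for $x<16$, so that $\lambda$ is nondecreasing and $\lambda(xy)\le\lambda(x)+\lambda(y)$. We assume $n\ge16$ and $0\le\ell\le n$.

Let $(V,d)$ be a finite metric space in which every facility costs 1. The input is $X=(v^1,\dots,v^n)$, where the $v^t\sim D_t$ are independent and the $D_t$ are unknown. When $v^t$ arrives, the algorithm either *accepts* it, opening a facility there, or *rejects* it and connects it to an open facility. If $S$ is the set of accepted times and $S_t=\{v^s:s\in S,\ s\le t\}$, the cost is

$$|S|+\sum_{t=1}^n d(v^t,S_t).$$

Let $\mathrm{OPT}^{\to}(X)$ be the minimum over $S$, and let $\mathsf{opt}=\mathbb E[\mathrm{OPT}^{\to}(X)]$. An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathsf{opt}$.

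A client whose connection would cost at least 1 may as well be accepted. We therefore truncate all distances at 1 and set $d(v,\varnothing)=1$.

We also use the unrestricted optimum $\mathrm{OPT}(Y)=\min_{F\subseteq V}\{|F|+\sum_{v\in Y}d(v,F)\}$. It is monotone in $Y$, grows by at most 1 per added client, and satisfies $1\le\mathrm{OPT}(X)\le\mathrm{OPT}^{\to}(X)$.

Before the first arrival, the algorithm receives $\ell$ and a sample $\hat X=(\hat v^1,\dots,\hat v^n)$ generated in one of two ways.

**Distributional Noise.** The entries $\hat v^t\sim\hat D_t$ are independent of each other and of $X$, and $\sum_t\|\hat D_t-D_t\|_1\le\ell$.

**Adversarial Noise.** An adversary changes at most $\ell$ entries of an independent copy $\tilde X$ of $X$. Our upper bounds allow the adversary to see both $\tilde X$ and $X$.

In both models there is a clean copy $\tilde X=(\tilde v^1,\dots,\tilde v^n)$, independent of $X$, that agrees with $\hat X$ outside a set $Z$ of indices. For distributional noise, we obtain it by maximally coupling each coordinate. The events $t\in Z$ are then independent, with probabilities $q_t$ summing to at most $\ell/2$. We write $\hat Y=(\hat v^t)_{t\notin Z}$.

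## 3 An Optimal Open-on-Arrival Algorithm

**Theorem 3.1 (Upper bound).** *In either noise model, SCOUT-ONLINE has competitive ratio*
$$O\left(\min\{\ell+\log\log n,\ \sqrt{\lambda(n)}\}+\lambda(\ell)\right).$$

We describe the algorithm, bound the cost of its Meyerson component, and then analyze its two ways of using the sample.

### 3.1 The SCOUT-ONLINE Algorithm

Set
$$H=\lceil\log n\rceil,\qquad z=\lceil3\ell+2\log(H+1)\rceil,\qquad \tau=\frac1{24zH},\qquad d_\tau=\min\{d,\tau\}.$$

**Offline simulation.** Draw a uniform ordering $\pi$ of $[n]$ and independent uniform variables $\xi_i\in[0,1]$. Start with $I=A=\varnothing$ and process the indices in the order $\pi$. If $\xi_i<d_\tau(\hat v^i,A)$, *select* $i$ by adding $i$ to $I$ and $\hat v^i$ to $A$. The points of $A$ are the *anchors*, and $|I|=|A|$. No facility is opened at this stage.

**Online phase.** One of the two rules below *requests* certain clients as they arrive. A requested client is accepted. Any other client $v^t$ is accepted with probability $\delta_t$, its distance to the open facilities, as in Meyerson's algorithm.

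Let $P$ be the set of requested times, and put $\delta_t=0$ for $t\in P$. Then $\delta_t\le d(v^t,P_t)$, where $P_t$ is the set of locations requested by time $t$. Neither rule looks at the coins of the online phase. We use the deadline rule if $\ell+\log\log n\le\sqrt{\lambda(n)}$, and the stride rule otherwise.

**Stride rule.** Let $\sigma=\lceil\sqrt{H\log H}\rceil$. For each anchor $a$ and each $i\in\{0,\dots,\lceil H/\sigma\rceil\}$, request the first client within distance $2^{-i\sigma}$ of $a$.

**Levels and rents.** The deadline rule divides connection costs among the anchors. Call a set *$r$-separated* if its pairwise distances exceed $r$. Let $r_j=\tau2^{-j}$. As a deterministic function of $A$, choose $A_0\subseteq\dots\subseteq A_H$ such that $A_j$ is a maximal $r_j$-separated subset of $A$.

For $a\in A_j$, the *cell* $K_{a,j}$ consists of the points within $2r_j$ of $a$ whose nearest point in $A_j$ is $a$, with ties broken in a fixed way. For $a\notin A_j$, the cell is empty. For $a\in A_H$, define the *level* of a point $x$, and its *rent* at level $L\in\{-1,\dots,H\}$, by

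$$L_a(x)=\max\{j\le H:\ a\in A_j,\ d(x,a)\le3r_j\},\qquad w_a(x,L)=\sum_{j=L+1}^{H}r_j\,\mathbf 1\{x\in K_{a,j}\}.$$

Let $L_a(F)=\max_{f\in F}L_a(f)$. Empty maxima equal $-1$. The rent is at most $2\tau$, is nonincreasing in $L$, and vanishes when $L\ge L_a(x)$. Finally, define

$$\hat N_{a,L}(t)=\sum_{s\le t,\ s\notin I}\mathbf 1\{L_a(\hat v^s)>L\},\qquad \hat W_{a,L}(t)=\sum_{s\le t,\ s\notin I}w_a(\hat v^s,L).$$

**Deadline rule.** Every client $v^t$ with $t\in I$ is requested. In addition, each $a\in A_H$ runs a *scout*, which holds a level $\Lambda$, initially $-1$, and works in consecutive phases. A phase that starts at time $t_0$ with $\Lambda=L$ has two parameters:

- Its *deadline* $T$ is the first $t\ge t_0$ with $\hat W_{a,L}(t)\ge1$, or $n$ if there is none.
- Its *threshold* $\theta$ is the least integer $\theta\ge-1$ with $\hat N_{a,\theta}(T)<9z$.

At each time $t\in[t_0,T]$ with $L_a(v^t)>\Lambda$, the scout raises $\Lambda$ to $L_a(v^t)$ if one of the following cases applies, checked in order:

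1. $t\in I$.
2. $L_a(v^t)\ge\theta$. The scout requests $v^t$, making a *threshold request*.
3. The scout has already paid total rent at least 1 at its current level. It requests $v^t$, making a *fallback request*.

At the end of each time step, the scout pays rent $w_a(v^t,\Lambda)$. Rent is only an accounting device.

A scout raises its level at most $H+1$ times. Thus, under either rule, $|P|\le(H+2)|A|$.

### 3.2 A Meyerson Guarantee for a Band of Distances

The next lemma is a form of the standard ring argument (Meyerson, 2001; Fotakis, 2008). It plays the role of the refined Meyerson bound of Anonymous (2026).

**Lemma 3.2 (Band cost).** *Fix $X$, $P$, a point $f$, a set $C\subseteq[n]$ and $0<\alpha\le\beta$. Then*
$$\mathbb E\sum_{t\in C}\delta_t\,\mathbf 1\{\alpha<\delta_t\le\beta\}\le O(\lambda(\beta/\alpha))\Big(1+\sum_{t\in C}d(v^t,f)\Big).$$

*Proof.* Let $b=\sqrt{\log\max\{16,\beta/\alpha\}}\ge2$. Call $t\in C$ *critical* if $\alpha<\delta_t\le\beta$ and $\delta_t>(b+1)d(v^t,f)$. The other times contribute at most $(b+1)\sum_{t\in C}d(v^t,f)$.

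A critical time is accepted with probability $\delta_t$, so the expected contribution of critical times equals the expected number that are accepted. If $s<t$ are critical and $s$ is accepted, then
$$\delta_t\le d(v^t,f)+d(v^s,f)<\frac{\delta_t+\delta_s}{b+1},$$
which gives $\delta_t<\delta_s/b$. Hence at most $1+\log_b(\beta/\alpha)$ critical times are accepted. Both this number and $b$ are $O(\lambda(\beta/\alpha))$. ∎

Summing over the clusters of $\mathrm{OPT}(X)$ gives, for $0<\alpha\le1$,

$$\mathbb E\sum_t\delta_t\,\mathbf 1\{\delta_t>\alpha\}\le O(\lambda(1/\alpha))\,\mathrm{OPT}(X).\tag{1}$$

### 3.3 Robustness of the Anchors

Let $\tilde I,\tilde A$ result from running the offline simulation on $\tilde X$ with the same $\pi$ and $\xi$. Define the event
$$\mathcal G=\{|Z|\le z\text{ and }\xi_i\ge\tau\text{ for all }i\in Z\}.$$
On $\mathcal G$, neither run selects an index of $Z$, so $(I,A)=(\tilde I,\tilde A)$. The following lemma is proved in Appendix A.

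**Lemma 3.3 (Anchors).** *In either noise model:*

*(a) $\mathbb E\sum_td_\tau(v^t,\tilde A)\le\mathbb E|\tilde A|\le9\,\mathsf{opt}$.*

*(b) Condition on the transcript $\mathcal T=(\pi,\tilde I,(\tilde v^i)_{i\in\tilde I})$. The clients $v^t$ and the samples $\tilde v^i$ with $i\notin\tilde I$ are mutually independent. Each $v^t$ has law $D_t$, and the law of each such $\tilde v^i$ lies pointwise between $D_i/2$ and $2D_i$.*

*(c) $\mathbb E[(|A|+\mathrm{OPT}(X))\,\mathbf 1_{\mathcal G^c}]\le O(1/H)\,\mathsf{opt}$.*

Condition on everything except the online coins. The expected cost is at most $|P|+2\,\mathbb E\sum_t\delta_t$. By (1) with $\alpha=1/n$, this is always $O(H)(|A|+\mathrm{OPT}(X))$, so the event $\mathcal G^c$ contributes $O(\mathsf{opt})$ overall. On $\mathcal G$, we apply (1) with $\alpha=\tau$. Since $1/\tau=O((\ell+1)H^2)$, we obtain

$$\mathbb E[\mathrm{cost}]\le O(\lambda(\ell)+\log\log n)\,\mathsf{opt}+2\,\mathbb E[\mathbf 1_{\mathcal G}\Psi],\qquad \Psi:=|P|+\sum_t\delta_t\mathbf 1\{\delta_t\le\tau\}.\tag{2}$$

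It remains to bound $\Psi$ under each rule.

### 3.4 Analysis of the Stride Rule

**Lemma 3.4.** *Under the stride rule, $\mathbb E[\mathbf 1_{\mathcal G}\Psi]\le O(\sqrt{\lambda(n)})\,\mathsf{opt}$.*

*Proof.* We have $|P|\le(2+H/\sigma)|A|=O(\sqrt{\lambda(n)})|A|$. Fix a solution attaining $\mathrm{OPT}^{\to}(X)$, which we may assume accepts $v^1$. Let $f=v^s$ be one of its facilities and $C$ the set of times it serves. Every time in $C$ is at least $s$. Put $\alpha=\max\{d(f,A),1/n\}$.

One of the radii of the rule lies in $[\alpha,2^\sigma\alpha]$. The client $f$ is within that radius of its nearest anchor, so some client within that radius of the anchor is requested by time $s$. Therefore
$$\delta_t\le d(v^t,f)+2^{\sigma+1}\alpha\qquad(t\in C).$$
This also holds if $A=\varnothing$, since then $\alpha=1$. Split the times $t\in C$ with $\delta_t\le\tau$ into three groups.

- If $\delta_t>2^{\sigma+2}\alpha$, then $\delta_t\le2d(v^t,f)$.
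- If $\delta_t\le\alpha$, then $\delta_t\le d_\tau(f,A)+1/n\le d(v^t,f)+d_\tau(v^t,A)+1/n$.
- Lemma 3.2 bounds the remaining times, with factor $\lambda(2^{\sigma+2})=O(\sigma/\log\sigma)=O(\sqrt{\lambda(n)})$.

Sum over $f$, use $A=\tilde A$ on $\mathcal G$, and apply Lemma 3.3(a). ∎

### 3.5 Analysis of the Deadline Rule

One optimal facility can be useful to many anchors. The next lemma, proved in Appendix A, shows that the scouts can nevertheless be charged separately. Write $w(x,F)=\sum_{a\in A_H}w_a(x,L_a(F))$.

**Lemma 3.5 (Decomposition).** *For all $x\in V$ and $F\subseteq V$:*

*(a) $w(x,F)\le2d(x,F)$.*

*(b) $d_\tau(x,F)\le10\,(w(x,F)+d_\tau(x,A)+1/n)$.*

*(c) $\sum_{a\in A_H}|\{L_a(f):f\in F\}|\le12(|A|+|F|)$.*

Let $c_a$ be the number of threshold and fallback requests of scout $a$, plus its total rent. Positive rent is paid only on a client whose level exceeds $\Lambda$. By the fallback case, the rent paid at any one level is therefore less than $1+2\tau\le2$. Hence

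$$c_a\le3(H+1).\tag{3}$$

Most scouts do much better. Define $N_{a,L}$ and $W_{a,L}$ like $\hat N_{a,L}$ and $\hat W_{a,L}$, with the real clients in place of the sample. Call $a$ *balanced* if, for every $L$ and $t$, these sums satisfy

$$N\le4\hat N+8z,\qquad \hat N\le4N+8z,\qquad W\le4\hat W+\tfrac12,\qquad \hat W\le4W+\tfrac12.\tag{4}$$

**Lemma 3.6 (Balance).** *The number $U$ of unbalanced anchors satisfies $\mathbb E[\mathbf 1_{\mathcal G}U]\le4\,\mathbb E|\tilde A|/(H+1)$.*

*Proof.* Condition on $\mathcal T$, and construct levels and rents from $\tilde A$. Fix an anchor $a$. Let $\varphi:V\to[0,1]$ be one of the $2(H+1)$ functions $\mathbf 1\{L_a(\cdot)>L\}$ and $w_a(\cdot,L)/(2\tau)$, where $-1\le L<H$. (For $L=H$ all four sums vanish.)

For $s\notin\tilde I$, let $\mu$ and $\mu'$ be the conditional means of $\varphi(v^s)$ and $\varphi(\tilde v^s)$. By Lemma 3.3(b), they are within a factor 2 of each other. On $[0,1]$ we have $e^{x/4}\le1+0.3x$ and $e^{-x}\le1-0.6x$. Thus
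$$\mathbb E\big[e^{\varphi(v^s)/4-\varphi(\tilde v^s)}\mid\mathcal T\big]\le e^{0.3\mu-0.6\mu'}\le1.$$

Let $\Phi(t)$ and $\tilde\Phi(t)$ be the sums of $\varphi(v^s)$ and $\varphi(\tilde v^s)$ over $s\le t$ with $s\notin\tilde I$. By independence, $\exp(\Phi(t)/4-\tilde\Phi(t))$ is a nonnegative supermartingale. The maximal inequality shows that, with probability at least $1-e^{-z}$, we have $\Phi(t)\le4\tilde\Phi(t)+4z$ for all $t$. The same holds with the two sums exchanged.

The probability that any of these bounds fails for $a$ is at most $4(H+1)e^{-z}\le4/(H+1)$. On $\mathcal G$, replacing $\tilde X$ by $\hat X$ changes each sample sum by at most $z$. Since $16z\tau\le1/2$, the bounds then imply (4). ∎

Let $F_t^*$ be the facilities open at time $t$ in a solution attaining $\mathrm{OPT}^{\to}(X)$.

**Lemma 3.7 (Balanced scouts).** *If $a$ is balanced, then*
$$c_a\le O(z)\Big(1+\sum_tw_a(v^t,L_a(F_t^*))+|\{L_a(f):f\in F_n^*\}|\Big).$$

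*Proof.* We omit $a$ from the four sums. Let the phases have deadlines $T_1<\dots<T_m=n$, and set $T_0=0$. Let $M_p=\max_{t\le T_p}L_a(v^t)$, so $M_0=-1$.

**Each phase catches the best client so far.** We show by induction that $\Lambda=M_p$ at the end of phase $p$. Let $\theta$ be the threshold of this phase. If $\theta\ge0$, then $\hat N_{\theta-1}(T_p)\ge9z$, so (4) gives $N_{\theta-1}(T_p)>0$. Thus $M_p\ge\theta$, which also holds when $\theta=-1$. If $M_p>M_{p-1}$, the first client of level $M_p$ arrives during the phase and raises $\Lambda$ to $M_p$. Otherwise $\Lambda$ already has this value.

**Each phase costs $O(z)$.** At most one threshold request has level exactly $\theta$. The others number at most
$$N_\theta(T_p)\le4\hat N_\theta(T_p)+8z\le44z.$$

Let $L=M_{p-1}$ be the starting level. No earlier client has level above $L$, so $W_L(T_{p-1})=0$. By (4), $\hat W_L(T_{p-1})\le1/2$. The choice of deadline now gives $\hat W_L(T_p)<1+2\tau\le2$. No rent is paid at times in $I$, so the rent in this phase is at most $W_L(T_p)\le9$.

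Each fallback request is preceded by a unit of rent paid at the level it leaves. The number of fallback requests is therefore at most the total rent, and $c_a=O(z)\,m$.

**Each phase but the last can be charged to the optimum.** Let $p<m$ and $L=M_{p-1}$. Then $\hat W_L(T_p)\ge1$, so
$$W_L(T_p)-W_L(T_{p-1})=W_L(T_p)\ge1/8.$$
If $L_a(F_{T_p}^*)\le L$, the phase contributes at least $1/8$ to $\sum_tw_a(v^t,L_a(F_t^*))$. Otherwise some facility in $F_{T_p}^*$ has level above $L$. That facility is a client that has arrived by time $T_p$, so its level lies in $(M_{p-1},M_p]$. These intervals are disjoint for different phases. Hence
$$m\le1+8\sum_tw_a(v^t,L_a(F_t^*))+|\{L_a(f):f\in F_n^*\}|.\qquad∎$$

*Proof of Theorem 3.1.* For the stride rule, (2) and Lemma 3.4 give ratio $O(\sqrt{\lambda(n)}+\lambda(\ell))$.

For the deadline rule, Lemmas 3.7 and 3.5(a),(c) bound the total cost of balanced scouts by $O(z)(|A|+\mathrm{OPT}^{\to}(X))$. Unbalanced scouts are handled by (3) and Lemma 3.6. With Lemma 3.3(a), we get
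$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_ac_a\Big]\le O(z)\,\mathsf{opt}.$$
The level of scout $a$ at time $t$ is at most $L_a(P_t)$. Thus $w(v^t,P_t)$ is at most the total rent paid at time $t$, and Lemma 3.5(b) gives
$$\Psi\le|P|+\sum_td_\tau(v^t,P_t)\le|A|+10\sum_ac_a+10\sum_td_\tau(v^t,A)+10.$$
By Lemma 3.3(a) and (2), the ratio is $O(\ell+\log\log n)$. The choice of rule in Section 3.1 gives the theorem. ∎

## 4 Lower Bounds

**Theorem 4.1 (Lower bound).** *In either noise model, every randomized open-on-arrival algorithm has competitive ratio*
$$\Omega\left(\min\{\ell+\log\log n,\ \sqrt{\lambda(n)}\}+\lambda(\ell)\right),$$
*even on the line and even if it knows $\ell$.*

Our instances use the geometrically growing batches of Fotakis (2008), together with cheap clients that offer good sites in advance. Every ratio is at least 1, so we may assume that $n$ is large.

**Ladders.** Let $h$ be the largest integer with $4h^h\le n$, so $h=\Theta(\lambda(n))$. Put $x_j=h^{-j-1}$ for $0\le j\le h$. *Batch* $j$ consists of $h^j$ consecutive clients at $x_j$.

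A *ladder* starts with a client at $x_0$ and contains batches $1,\dots,h$ in order. Outside the batches it contains *dummies*, which are clients at $x_0$, and at most $h$ *offers*. An offer of *height* $j\ge1$ is a single client at $x_j$, and it *covers* the later batches of index at most $j$. We pad with dummies to reach length $n$. Ladders have two properties.

- **(L1)** *A batch not covered by an accepted offer costs at least $1/2$.* When such a batch $j$ starts, every facility is at distance at least $x_{j-1}-x_j\ge h^{-j}/2$. The batch either contains an acceptance or pays this distance $h^j$ times.
- **(L2)** *If some $k$ offers cover all but $u$ batches, then $\mathrm{OPT}^{\to}\le3+k+u$.* Accept the first client, these offers, and the first client of each uncovered batch. Every other offer and every covered batch costs at most $1/h$.

A ladder without offers has $\mathrm{OPT}^{\to}\ge h/2$, whereas facilities at $x_0$ and $x_h$ show that $\mathrm{OPT}\le3$. This is why the benchmark must also open on arrival.

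**Early and late offers.** Given an integer $1\le q\le h/2$, let $b=\lfloor h/q\rfloor$. For $E,E'\subseteq[q]$, define the ladder $X(E,E')$ as follows. Before batch 1 come early slots $1,\dots,q$, and early slot $i$ holds an offer of height $ib$ if $i\in E$. Late slot $i$ comes directly after batch $ib$, and holds an offer of height $h$ if $i\in E'$. Unused slots hold dummies. By (L1) and (L2):

- **(O1)** If $E\cap E'\ne\varnothing$, then $\mathrm{OPT}^{\to}\le5$.
- **(O2)** If $\max E=\min E'=i$ and early offer $i$ is rejected, the cost is at least $b/2$, because batches $(i-1)b+1,\dots,ib$ are uncovered.

*Proof of Theorem 4.1.* It suffices to prove three separate bounds.

**Exact samples: $\Omega(\log\log n)$.** Take $q=\lfloor\frac12\log h\rfloor=\Theta(\log\log n)$, so that $b\ge q2^q$. Under $\mathcal D_0$, each slot holds its offer independently with probability $1/2$. For $r\in[q]$, the product distribution $\mathcal D_r$ is the same, except that early and late slot $r$ always hold their offers. By (O1), $\mathsf{opt}\le5$ under $\mathcal D_r$.

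Let $p_r$ be the probability that the algorithm accepts early offer $r$ when both sample and input come from $\mathcal D_r$. The event $\max E=\min E'=r$ has probability $2^{-(q-1)}$. It concerns only later slots, so it is independent of this decision. By (O2), the expected cost is at least $(1-p_r)2^{-q}b\ge(1-p_r)q$. We are done unless $p_r\ge1/2$ for every $r$, so assume this.

Let $X(\hat E,\hat E')$ be the sample and $S$ the set of accepted early offers. Put $R=\hat E\cap\hat E'\cap E$. The set $S$ depends only on $(\hat E,\hat E',E)$ and the algorithm's coins. Under $\mathcal D_r$, this triple has its law under $\mathcal D_0$ conditioned on $r\in R$, an event of probability $1/8$. Thus $\mathbb E_0|S\cap R|=\sum_rp_r/8\ge q/16$, and
$$\frac1q\sum_r\mathbb E_r|S|=\frac8q\,\mathbb E_0\big[|S|\,|R|\big]\ge\frac8q\big(\mathbb E_0|S\cap R|\big)^2\ge\frac q{32}.$$
Some $\mathcal D_r$ therefore forces ratio $\Omega(q)$.

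**Small noise: $\Omega(\min\{\ell,\sqrt{\lambda(n)}\})$.** Assume $\ell\ge4$ and take $q=\min\{\lfloor\ell/2\rfloor-1,\lfloor\sqrt h\rfloor\}$, so that $b\ge q$. Consider the deterministic inputs $X_i=X([i],\{i\})$ with the common sample $X(\varnothing,\varnothing)$. Each input differs from the sample in at most $\ell/2$ positions, which both noise models allow.

Let $S$ be the random set of early offers accepted on $X_q$. With the same coins, the early offers accepted on $X_i$ are $S\cap[i]$. The cost on $X_i$ is at least $|S\cap[i]|$ if $i\in S$, and at least $q/2$ otherwise. Its average over $i$ is at least
$$\frac{|S|^2+(q-|S|)q}{2q}\ge\frac{3q}8,$$
while $\mathrm{OPT}^{\to}(X_i)\le5$.

**Large noise: $\Omega(\lambda(\ell))$.** Let $g$ be the largest integer with $3(2g)^g\le\ell/2$. We may assume $g\ge3$, and then $g=\Theta(\lambda(\ell))$. Draw uniform signs $\eta_1,\dots,\eta_g$ and put $y_j=2^{-g}\sum_{i\le j}\eta_ig^{-i}$.

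The input starts with padding clients at 0. Next comes one client at each of the $2^g$ possible values of $y_g$, in a fixed order. Then, for $j=1,\dots,g$, a batch of $2^gg^j$ clients arrives at $y_j$. The sample consists of $n$ zeros and differs from the input in at most $\ell/2$ positions.

Accept the first client and the early client at $y_g$. The other early clients then cost at most 1 in total, each batch $j<g$ costs at most $1/(g-1)$, and batch $g$ is free. Hence $\mathrm{OPT}^{\to}\le4$.

Let $J_j$ be the open interval of radius $2^{-g}g^{-j}/2$ around $y_j$. These intervals are nested, and the two candidates for $J_{j+1}$ are disjoint. Fix $j<g$. If $J_j$ contains no facility after batch $j$, that batch has connection cost at least $1/2$. Otherwise, with probability at least $1/2$ over $\eta_{j+1}$, there is a facility in $J_j\setminus J_{j+1}$. These differences are disjoint, so the expected cost is at least $(g-1)/2$. Some fixed choice of signs gives the bound. ∎

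The same instances show that the time labels on the sample are essential.

**Corollary 4.2 (Unordered samples).** *If the sample is given only as a multiset, the optimal ratio is $\Theta(\sqrt{\lambda(n)}+\lambda(\ell))$, even for $\ell=0$.*

*Proof.* The offline simulation and the stride rule need only the multiset, which gives the upper bound. For the lower bound, take $q=\lfloor\sqrt h\rfloor$ and place the $q-i$ missing early offers after the last batch of $X_i$, instead of padding dummies. All the $X_i$ now have the same multiset, so the small-noise argument applies with an exact sample. The bound $\Omega(\lambda(\ell))$ follows from Theorem 4.1. ∎

**Theorem 4.3 (Known distributions).** *Even an algorithm that knows $D_1,\dots,D_n$ has ratio $\Omega(\log\log n/\log\log\log n)$.*

*Proof.* Let $q$ be the largest integer with $(2q)^q\le h$, and let $\varepsilon=1/(2q)$. Put $u_i=\varepsilon^{-(q-i)}/q$ for $0\le i<q$, and $u_q=0$. Place slots $0,\dots,q$ before batch 1. Slot $i$ holds either a dummy or an offer of height $h-u_i$. Offer 0 is always present, and each other offer is present independently with probability $1-\varepsilon$.

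Offer $i$ is the last one present with probability at most $\varepsilon^{q-i}$. By (L2), $\mathsf{opt}\le4+\sum_{i<q}\varepsilon^{q-i}u_i=5$.

Suppose offer $i\ge1$ is present. Accepting it costs 1. If it is rejected, then with probability $\varepsilon^{q-i}$ it turns out to be the last, and (L1) shows that the batches cost at least $u_{i-1}/2=\varepsilon^{-(q-i)}$. These last events are disjoint for different $i$. The expected cost is therefore at least $q(1-\varepsilon)$, and $q=\Theta(\lambda(h))$. ∎

Finally, we turn to algorithms that are not given a noise bound.

**Theorem 4.4 (Consistency excludes robustness).** *There is a constant $c>0$ with the following property. Suppose an algorithm is not told $\ell$ and is $B$-competitive with exact samples on inputs of length $n$. Then, in either noise model:*

*(a) Its ratio is $\Omega(\lambda(n)/B)$ on some instance with noise $O(B)$.*

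*(b) If $B\le c\lambda(n)$, its ratio is $\Omega(n^{1/4})$ on some instance with a wrong sample.*

*Proof.* (a) Take $q=\lceil10B\rceil$. The claim is trivial if $q>h/2$. Otherwise use $X_q=X([q],\{q\})$ as the sample. This sample is exact for the input $X_q$, so the algorithm accepts at most $5B\le q/2$ early offers in expectation. Some early offer $i$ is thus rejected with probability at least $1/2$. The input $X_i$ agrees with $X_q$ through that offer and differs from it in at most $q+1$ positions. By (O1) and (O2), the ratio on $X_i$ is at least $b/20$.

(b) Let $K=\lfloor n^{1/4}\rfloor$, and let $g=\Theta(\lambda(n))$ be the largest integer with $4g^g\le K$. Choose $c$ so that $g\ge12B$. For $k\in[K]$ and $j\in[g]$, put $x_{k,j}=(k+g^{-j-1})/K^2$.

The input $X$ starts with padding clients at 0, followed by one offer at each $x_{k,g}$. Then, for each $k$ and for $j=1,\dots,g$ in order, a batch of $K^2g^j$ clients arrives at $x_{k,j}$. The offers and batches contain fewer than $4K^3g^g\le n$ clients.

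Accepting the first client and all offers shows that $\mathrm{OPT}^{\to}(X)\le1+2K\le3K$. As in (L1), rejecting offer $k$ costs at least $1/2$ on each of its $g$ batches. Given the sample $X$, the algorithm therefore rejects at most $6BK/g\le K/2$ offers in expectation.

Now keep this sample, but replace all batch clients in the input by clients at 0. The algorithm still accepts at least $K/2$ offers in expectation. Accepting only the first client costs at most 3, so the ratio is at least $K/6$. ∎

## 5 Closing Remarks

We determined the value of a noisy sample when facilities must be chosen from the clients as they arrive. The sample still gives an exponential improvement. However, the constant ratio, the logarithmic sensitivity to noise and the adaptivity to unknown noise all depend on being free of this constraint.

Our results assume uniform opening costs, and we leave non-uniform costs open. When the distributions are fully known, a factor $\log\log\log n$ remains between Theorems 3.1 and 4.3.

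## References

Anonymous. Learning-augmented facility location with samples. Under review at ICLR 2027, 2026.

C. J. Argue, A. Frieze, A. Gupta, and C. Seiler. Learning from a sample in online algorithms. *NeurIPS*, 2022.

P. D. Azar, R. Kleinberg, and S. M. Weinberg. Prophet inequalities with limited information. *SODA*, 2014.

H. Esfandiari, M. Hajiaghayi, V. Liaghat, and M. Monemizadeh. Prophet secretary. *SIAM J. Discrete Math.*, 2017.

D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1):1–57, 2008.

A. Gupta, G. Kehne, and R. Levin. Set covering with our eyes wide shut. *SODA*, 2024.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

A. Hebbar, R. Kumar, R. Levin, J. Naor, and D. Panigrahi. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889, 2026.

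T. Hess and S. Sabato. Sequential no-substitution k-median-clustering. *AISTATS*, 2020.

Y. Huang and S. H.-C. Jiang. The power of arrival times in random-order online facility location. arXiv:2607.10564, 2026.

H. Kaplan, D. Naori, and D. Raz. Almost tight bounds for online facility location in the random-order model. *SODA*, 2023.

E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online k-means clustering. *ALENEX*, 2016.

V. Livanos and R. Mehta. Prophet inequalities for cost minimization. arXiv:2209.07988, 2022.

A. Meyerson. Online facility location. *FOCS*, 2001.

M. Moshkovitz. Unexpected effects of online no-substitution k-means clustering. *ALT*, 2021.

A. Rubinstein, J. Z. Wang, and S. M. Weinberg. Optimal single-choice prophet inequalities from samples. *ITCS*, 2020.

## A Omitted Proofs from Section 3

We first adapt the random-order analysis of Meyerson (2001) so that it tolerates conditioning on some of the coins.

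**Lemma A.1.** *Run the offline simulation on a fixed sequence $(y_i)_{i\in[n]}$. Fix $Z'\subseteq[n]$ and the values $(\xi_i)_{i\in Z'}$. The expected number of selected indices outside $Z'$ is at most $9\,\mathrm{OPT}((y_i)_{i\notin Z'})$.*

*Proof.* Consider a cluster of this optimum with center $f$, size $m$ and connection cost $\Delta$. Condition on the positions in $\pi$ of all other indices. The members of the cluster appear in a uniform order $u_1,\dots,u_m$.

Let $g_j$ be the value of $d_\tau(f,A)$ just before $u_j$ is processed, and let $g'_j=g_j\mathbf 1\{g_j>8\Delta/m\}$. The selection probability of $u_j$ differs from $g_j$ by at most $d(u_j,f)$. The expected number of selected members is therefore at most $9\Delta+\mathbb E\sum_jg'_j$.

Call a member *central* if it is within $4\Delta/m$ of $f$. At most $m/4$ members are not central. Hence, for $j\le\lceil m/2\rceil$ and any past, $u_j$ is central with probability at least $1/2$. If $g'_j>0$, a central $u_j$ is selected with probability at least $g'_j/2$, and all later values of $g'$ are then zero. This happens at most once, so $\sum_{j\le\lceil m/2\rceil}\mathbb E[g'_j]\le4$.

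Since $g'_j$ is nonincreasing, $\mathbb E\sum_jg'_j\le8$. Summing $8+9\Delta$ over the clusters proves the lemma. ∎

*Proof of Lemma 3.3.* (a) Lemma A.1 with $Z'=\varnothing$ gives $\mathbb E|\tilde A|\le9\,\mathsf{opt}$. For the other inequality we pair each client with its sample, following Gupta et al. (2024). Let $\tilde A_{<i}$ be the anchor set just before index $i$ is processed. It is independent of $v^i$ and $\tilde v^i$, so
$$\mathbb E\,d_\tau(v^i,\tilde A)\le\mathbb E\,d_\tau(v^i,\tilde A_{<i})=\mathbb E\,d_\tau(\tilde v^i,\tilde A_{<i})=\Pr[i\in\tilde I].$$
Now sum over $i$.

(b) The transcript determines every $\tilde A_{<i}$. Given $\pi$ and a value $x$ of $\tilde X$ that agrees with the transcript on $\tilde I$, the probability of the transcript is
$$\prod_{i\in\tilde I}d_\tau(x_i,\tilde A_{<i})\prod_{i\notin\tilde I}\big(1-d_\tau(x_i,\tilde A_{<i})\big).$$
Each factor of the second product depends on a single coordinate and lies in $[1/2,1]$. By Bayes' rule, the unselected coordinates are independent, with densities in $[1/2,2]$ relative to their original laws. The input $X$ is independent of $(\tilde X,\pi,\xi)$.

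(c) The data $\omega=(X,\tilde X,\hat X,Z)$ are independent of $(\pi,\xi)$. The event $\mathcal G$ is determined by $\omega$ and $(\xi_i)_{i\in Z}$. In expectation at most $\ell\tau\le1/H$ indices of $Z$ are selected, so Lemma A.1 gives
$$\mathbb E[|A|\mathbf 1_{\mathcal G^c}]\le1/H+9\,\mathbb E[\mathrm{OPT}(\hat Y)\mathbf 1_{\mathcal G^c}].$$
Put $Q=\mathrm{OPT}(\hat Y)+\mathrm{OPT}(X)$. Since $\mathsf{opt}\ge1$, it suffices to show that $\mathbb E[Q\mathbf 1_{\mathcal G^c}]\le O(1/H)\,\mathsf{opt}$. Monotonicity gives $\mathbb EQ\le2\,\mathsf{opt}$, and a union bound gives
$$\Pr[\mathcal G^c\mid\omega]\le1/H+\mathbf 1\{|Z|>z\}.$$
This settles adversarial noise, where $|Z|\le z$ always.

For distributional noise, $\Pr[|Z|>z]\le(\ell/2)^z/z!\le2^{-z}$, because $z\ge3\ell$. Given $Z$, the entries of $\hat Y$ are independent, and entry $i$ has a law within total variation distance $q_i$ of $D_i$. Coupling these entries with fresh draws shows that $\mathbb E[Q\mid Z]\le2\,\mathsf{opt}+\ell/2$. Finally, $2^{-z}(2\,\mathsf{opt}+\ell/2)=O(1/H)\,\mathsf{opt}$ by the choice of $z$. ∎

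*Proof of Lemma 3.5.* (a) If $x\in K_{a,j}$ and $j>L_a(F)$, then $d(a,F)>3r_j$, so $d(x,F)>r_j$. For each $j$, at most one cell contains $x$. Hence $w(x,F)\le\sum_{j:\,r_j<d(x,F)}r_j\le2d(x,F)$.

(b) Put $\delta=d_\tau(x,F)$. If $\delta\le5r_H$, the claim follows from $r_H\le1/n$. Otherwise choose $j\in[H]$ with $5r_j<\delta\le10r_j$. If $d(x,A)>r_j$, then $\delta\le10d_\tau(x,A)$.

In the remaining case $d(x,A_j)\le2r_j$, so $x\in K_{a,j}$ for some $a$. We must have $L_a(F)<j$, since otherwise $d(x,F)\le5r_j$. Thus $w(x,F)\ge r_j\ge\delta/10$.

(c) The count is analogous to the linear size bound for compressed net-trees (Har-Peled & Mendel, 2006). The levels $-1$ and $H$ contribute at most $2|A|$. Fix $0\le j<H$ and write $r=r_j$. Let $U_j\subseteq A_j$ be the set of anchors $a$ for which some $f_a\in F$ has $L_a(f_a)=j$. For these anchors, $1.5r<d(a,f_a)\le3r$.

Let $\nu(\rho)$ be the maximum size of a $\rho$-separated subset of $A\cup F$. Choose sets $Q$ and $S$ attaining $\nu(r/2)$ and $\nu(16r)$. Map each $y\in A\cup F$ to a point $p(y)\in Q$ within distance $r/2$. Points more than $r$ apart have distinct images, and distinct points of $p(S)$ are more than $15r$ apart.

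For $a\in U_j$, the images $p(a)$ and $p(f_a)$ are distinct and at most $4r$ apart. At least one of them therefore lies outside $p(S)$. Charge $a$ to $p(a)$ if $p(a)\notin p(S)$, and to $p(f_a)$ otherwise.

A point of $Q\setminus p(S)$ receives at most one charge of the first kind, because $U_j$ is $r$-separated. It receives at most one of the second kind, because two such charges would place distinct points of $p(S)$ within $8r$ of each other. Consequently,
$$|U_j|\le2\big(\nu(r_j/2)-\nu(16r_j)\big).$$
Since $r_j/2=16r_{j+5}$, the sum over $j$ telescopes to at most $10|A\cup F|$. Adding the contribution of the levels $-1$ and $H$ proves (c). ∎
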